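# Attainable Limits of ADMM for Weakly Convex Robust Sparse Recovery in Impulsive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which stationary points can be limits of the alternating direction method of multipliers (ADMM) of Liu, Yang, Gu and So for ℓ₁ loss with a weakly convex penalty. We treat the minimax-concave penalty and a variant with positive slope at infinity, with exact updates and an initial point fixed independently of the $M\times N$ sensing matrix. The ADMM parameter $\rho$ must be admissible. For the zero initial point, this excludes only countably many values above the weak convexity modulus. For almost every matrix, a wrong limit with an entry in the curved part of the penalty must be a linearly stable vertex. The proof is algebraic and uses neither random initialization nor damping. For Gaussian matrices with $2M\le N=O(M)$ and the other parameters fixed, we deduce that, with high probability, a wrong limit has $O(M^{1/2}+M^{1/3}\rho^{2/3})$ such entries. If the signal has at most $M$ nonzeros and $\rho$ is below a small multiple of $M$, every wrong limit therefore has at least a constant times $M$ entries beyond the curved part. We give instances in which the signal is attracting while no global minimizer can be reached. For the variant penalty, we also give instances with dense noise in which the iteration does not converge.

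**Keywords:** Weakly convex optimization, robust sparse recovery, ADMM, spurious local minimum, Gaussian matrix

## 1. Introduction

Robust sparse recovery seeks a sparse signal $x^\circ\in\mathbb R^N$ from
$$y=Ax^\circ+n, \tag{1}$$
where $A\in\mathbb R^{M\times N}$, $M<N$, and $n$ is impulsive noise. Liu et al. [1] estimate it through
$$\min_x\ \|Ax-y\|_1+\lambda J(x),\qquad J(x)=\sum_{j=1}^N F(x_j), \tag{2}$$
with $F$ weakly convex, their main example being the minimax-concave penalty (MCP) [2]. They solve (2) by an ADMM with a slack variable. Their analysis concerns the global minimizer, and they leave convergence of the algorithm open.

The global minimizer is the right object to study only if the algorithm is able to stop there. We therefore ask: *which local minimizers of (2) can this ADMM converge to?*

Convergence of ADMM for weakly convex problems is known when one term is smooth [3], locally for large penalty parameters under regularity conditions [4], and for averaged iterates under restricted strong convexity [5]. Strict saddles are avoided from almost every initial point by first-order methods [6], by damped proximal methods [7], and by damped Douglas–Rachford splitting with one smooth term [8]. These results exclude no local minimizer.

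The closest work is that of Bolte, Le and Pauwels [9]. For smooth definable updates and almost every initial point and step size, they show that the Jacobian at a limit has spectral radius at most one. The view of convergence as a filter on local minimizers is taken from there. Their theorem does not apply here, since the ADMM map is nonsmooth and its initial point is typically zero. Periodic behavior of Douglas–Rachford splitting with the MCP has been observed numerically in [10].

Our answer has three parts, for the penalties (3) below, an initial point independent of $A$, and admissible $\rho$.

i) For almost every $A$, a limit other than $x^\circ$ with an entry in the curved part of $F$ must be a linearly stable vertex (Theorem 1). Irreducibility of a characteristic polynomial takes the place of the stable manifold theorem.

ii) Stability implies a trace inequality localized to the smallest singular values of the active submatrix. For Gaussian $A$ with $2M\le N=O(M)$ and $\|x^\circ\|_0\le M$, it excludes every wrong limit with few large entries, for $\rho$ up to order $M$ (Theorem 2). No restricted isometry condition is needed.

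iii) In explicit Gaussian instances, ADMM can converge to $x^\circ$ but not to any global minimizer of (2). In others it does not converge at all (Section 4).

We write $[x;z]$ for stacked vectors, $A_S$ for a column submatrix, $A_{Z,S}$ for a general submatrix, and $\|\cdot\|$ for the Euclidean or spectral norm. The $j$-th *smallest* singular value is $\sigma_j(\cdot)$. The constants $c,C>0$ may change from line to line.

## 2. Algorithm Development

Fix $\beta>0$ and $0\le\eta<1$. Let $F$ be the even function with $F(0)=0$ and
$$F'(t)=\max\{1-2\beta t,\ \eta\}\quad(t>0),\qquad \theta:=\frac{1-\eta}{2\beta}. \tag{3}$$
It belongs to the class of [1], and $\eta=0$ gives the MCP. An entry $x_j$ is *small* if $0<|x_j|<\theta$, which is the curved part of $F$. It is *large* if $|x_j|\ge\theta$.

Put $E=[A\ \ {-I}]$, $s=[x;z]$, $f(s)=\lambda J(x)+\|z\|_1$ and $s^\circ=[x^\circ;-n]$. Then (2) minimizes $f$ subject to $Es=y$, and $Es^\circ=y$. With scaled dual variables $a=\gamma_1/\rho$ and $b=\gamma_2/\rho$, the iteration (9)–(13) of [1], with its subproblems solved exactly, is
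$$\begin{aligned}
s^{t+1}&=\operatorname{prox}_{f/\rho}(\xi^t),\qquad \xi^t:=w^t-b^t,\\
w^{t+1}&=(I+E^TE)^{-1}\big(s^{t+1}+b^t+E^T(y-a^t)\big),\\
a^{t+1}&=a^t+Ew^{t+1}-y,\qquad b^{t+1}=b^t+s^{t+1}-w^{t+1}.
\end{aligned}\tag{4}$$
Throughout, $\tau:=\lambda/\rho$ and $\kappa:=2\beta\tau<1$. On each entry of the $x$-block, the proximal map is continuous and has the five affine branches
$$v\mapsto0,\qquad v\mapsto\frac{v\mp\tau}{1-\kappa},\qquad v\mapsto v\mp\tau\eta. \tag{5}$$
On the $z$-block it is soft thresholding.

Let $W=(I+EE^T)^{-1}=(2I+AA^T)^{-1}$. The optimality condition for $w^{t+1}$ gives, for $t\ge0$,
$$b^{t+1}=E^Ta^{t+1},\quad a^{t+1}=W\big(E(s^{t+1}+b^t)-y+a^t\big),\quad \xi^{t+1}=s^{t+1}+b^t-2b^{t+1}. \tag{6}$$
For $t\ge1$, this becomes
$$a^{t+1}=a^t+W(Es^{t+1}-y),\qquad \xi^{t+1}=s^{t+1}+E^T(a^t-2a^{t+1}). \tag{7}$$
We say that ADMM *converges to* $\bar x$ if $s^t$ converges and its limit has $x$-block $\bar x$.

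**Definition 1:** Let $\bar s=[\bar x;\bar z]$ with $\bar z=A\bar x-y$. The point $\bar x$ is *stationary*, with multiplier $\gamma$, if $\bar p:=-E^T\gamma\in\partial f(\bar s)$. The multiplier is *nondegenerate* if no pair $(\bar s_i,\bar p_i)$ is a corner of the polygonal graph of the corresponding scalar subdifferential. The point is *attracting* if, for some multiplier, ADMM converges to it from a neighborhood of $(w,\gamma_1,\gamma_2)=(\bar s,\gamma,E^T\gamma)$.

Local minimizers are stationary, and every multiplier satisfies $\|A^T\gamma\|_\infty\le\lambda$. For a given $\bar x$, let $S$, $Z$ and $T$ be the supports of $\bar x$, $\bar z$ and $\bar s$, so that $|T|=|S|+|Z|$. Let $U\subseteq S$ index the small entries. We call $\bar x$ a *vertex* if $|T|=M$.

We linearize on the active set, as is standard for convex problems [11]. Define
$$Q=E_T^TWE_T,\qquad K=\kappa\operatorname{diag}(\mathbf 1_{i\in U})_{i\in T},\qquad 0\preceq Q\prec I.$$
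At a nondegenerate multiplier, the proximal map is affine near $\bar\xi=\bar s+\bar p/\rho$. Its slope is $(I-K)^{-1}$ on $T$ and zero elsewhere. While the iterates stay in this affine region, differencing (7) shows that $e^t=(s^t-\bar s)_T$ satisfies
$$(I-K)e^{t+1}-(2I-K-2Q)e^t+(I-Q)e^{t-1}=0. \tag{8}$$
The characteristic polynomial of (8) is
$$\chi(\mu)=\det\big((\mu-1)^2I-\mu(\mu-1)K+(2\mu-1)Q\big). \tag{9}$$
We call $\chi$ *stable* if all its roots lie in the open unit disc.

The signal, the noise, the parameters and the initial point $(w^0,\gamma_1^0,\gamma_2^0)$ are fixed independently of $A$. Let $\Bbbk\subset\mathbb R$ be the countable field they generate.

**Definition 2:** The matrix $A$ is *generic* if its entries are algebraically independent over $\Bbbk$. The parameter $\rho>2\beta\lambda$ is *admissible* if none of the numbers
$$g_t\circ\cdots\circ g_2\big(g_1(w_j^0-\gamma^0_{2,j}/\rho)+\gamma^0_{2,j}/\rho\big),\qquad j\le N,\ t\ge2, \tag{10}$$
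with $g_1,\dots,g_t$ among the branches (5), equals $\pm1/(2\beta)$.

Lebesgue-almost every $A$ is generic. Each expression (10) is a rational function of $\rho$ that tends to $0$ or $w_j^0$ as $\rho\to\infty$. Hence all but countably many $\rho>2\beta\lambda$ are admissible, provided $|w_j^0|\ne1/(2\beta)$ for all $j\le N$.

For the MCP and the zero initial point, every $\rho$ with $\rho/(\beta\lambda)$ rational and greater than $4$ is admissible. Indeed, $2\beta$ times (10) is then zero or of the form $(u-1)\sum_{i<k}\pm u^i$, where $u=1/(1-\kappa)$. If this equals $\pm1$, then $u$ is an algebraic integer, which is impossible for a rational $u\in(1,2)$.

## 3. Model Analysis

We first describe the limits for generic $A$, and then specialize to Gaussian matrices. For generic $A$, any $M$ columns of $E$ are linearly independent.

**Lemma 1:** Let $A$ be generic.

(a) Every $\bar x\ne x^\circ$ has $|T|\ge M$.

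(b) If $\bar x\ne x^\circ$ is stationary and $U\ne\varnothing$, its multiplier is unique and nondegenerate. If it is also a local minimizer, then $|T|=M$.

(c) Every limit $\bar x$ of ADMM is stationary. If its multiplier is unique, then $\xi^t\to\bar\xi$.

*Proof:* (a) The rows outside $Z$ give
$$A_{Z^c,S}(\bar x-x^\circ)_S=v:=A_{Z^c,S^c}x^\circ_{S^c}+n_{Z^c}.$$
Suppose $|T|<M$, so that $A_{Z^c,S}$ has more rows than columns. Its entries are algebraically independent over $\Bbbk(v)$. If $v\ne0$, then $[A_{Z^c,S}\ \ v]$ has full column rank, contradicting the equation. Thus $v=0$, which forces $x^\circ_{S^c}=0$ and $\bar x_S=x^\circ_S$.

(b) The vector $\bar p_T$ is determined by $\bar s$, and $E_T$ has full row rank by (a). This gives uniqueness.

Suppose some pair $(\bar s_i,\bar p_i)$ is a corner, so that it lies in $\Bbbk^2$. Every pair lies on a line defined over $\Bbbk$. Moreover,
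$$\bar p^T(\bar s-s^\circ)=-\gamma^TE(\bar s-s^\circ)=0. \tag{11}$$
For $j\in U$, (11) is a quadratic equation in $\bar x_j$ with leading coefficient $-2\beta\lambda$ over the field generated by the other pairs. Hence $\mathbb L=\Bbbk(\bar s,\bar p)$ has transcendence degree at most $N+M-2$ over $\Bbbk$.

Now $\gamma$ is the $z$-block of $\bar p$, and $\gamma\ne0$ because $\bar p_j\ne0$. The matrix $A$ solves the linear system
$$A(\bar x-x^\circ)=\bar z+n,\qquad A^T\gamma=-\bar p_x$$
over $\mathbb L$, whose solution space has dimension $(M-1)(N-1)$. The entries of $A$ thus have transcendence degree at most $MN-1$ over $\Bbbk$, a contradiction.

If $|T|>M$, choose $M+1$ indices in $T$ including one in $U$. A nonzero kernel vector of these columns has no zero entry. Near $\bar s$, the function $f$ is strictly concave along this vector, so $\bar x$ is not a local minimizer.

(c) The subgradients $\rho(\xi^t-s^{t+1})\in\partial f(s^{t+1})$ are bounded. By the $z$-block of (7), $2a^t-a^{t-1}$ is bounded, and hence so is $a^t$. Its increments $W(Es^t-y)$ converge, so they tend to zero. Thus the limit is feasible, and every cluster point of $\rho a^t$ is a multiplier. ∎

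The next lemma excludes reaching a wrong point in finitely many steps. Write $\Delta=\det(2I+AA^T)$ and
$$s^{t+1}=D_t\xi^t+c_t,$$
where the diagonal matrix $D_t$ and the vector $c_t$ record the branches used. They have entries in $\Bbbk$, so all iterates have entries in $\Bbbk[A,1/\Delta]$. For generic $A$, substituting any other matrix with $\Delta\ne0$ is a ring homomorphism. It preserves (6), (7) and the displayed relation, with the same $D_t$ and $c_t$.

**Lemma 2:** Let $A$ be generic. If $s^t$ is eventually constant, then its limit has $\bar x=x^\circ$.

*Proof:* It suffices to show $\bar s\in\Bbbk^{N+M}$. Then $A(\bar x-x^\circ)=\bar z+n$ has coefficients in $\Bbbk$, which forces $\bar x=x^\circ$.

We have $s^1\in\Bbbk^{N+M}$. Suppose that $t_0\ge1$ is the first index with $s^{t_0+1}\notin\Bbbk^{N+M}$. By (6) and (7), $a^t\in WE\,\Bbbk^{N+M}$ for $1\le t\le t_0$. Hence $\xi^{t_0}=v'+E^TWEv$ with $v,v'\in\Bbbk^{N+M}$. Necessarily $v\ne0$ and $D_{t_0}\ne0$.

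Substitute $A=\zeta hk^T$, where $h,k$ are real unit vectors and $\zeta$ is an indeterminate. Then
$$W=\tfrac12(I-hh^T)+\frac{hh^T}{2+\zeta^2}.$$
We track poles at $\zeta=i\sqrt2$, where $E^Th=\varphi:=[i\sqrt2k;-h]$. Choose $h,k$ such that $\varphi^Tv\ne0$ and
$$\varphi^TD\varphi=h^TD_zh-2k^TD_xk\ne0$$
for each of the finitely many possible nonzero slope matrices $D=\operatorname{diag}(D_x,D_z)$. Such a choice exists. The expression vanishes identically only if $D_z=2dI$ and $D_x=dI$ for a scalar $d$. The entries of $D_z$ are $0$ or $1$, and the nonzero entries of $D_x$ are at least $1$, so this forces $D=0$.

Now $\xi^{t_0}$ has a simple pole with leading coefficient proportional to $\varphi$, and $a^{t_0}$ has at most a simple pole. Suppose that $\xi^t$ has pole order $m\ge1$ with leading direction $\varphi$, and that $a^t$ has order at most $m$.

- If $D_t\ne0$, then $s^{t+1}$ has order $m$ and leading direction $D_t\varphi$. By (7), both $a^{t+1}$ and $\xi^{t+1}$ have order $m+1$, with leading directions $h$ and $\varphi$.
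- If $D_t=0$, then $t>t_0$. By induction, $m\ge2$ and $a^t$ has order exactly $m$ with leading direction $h$. Here $s^{t+1}=0$, and $a^{t+1}=a^t-Wy$ has the same leading term as $a^t$. So $\xi^{t+1}$ again has order $m$ and leading direction $\varphi$.

Thus each $s^{t+1}$ with $t\ge t_0$ either is zero or has a pole of higher order than all its predecessors. If the sequence is eventually constant, then $\bar s=0$. ∎

**Lemma 3:** Let $A$ be generic, and put $\mu_*=1/(1-\kappa)$. Then $\chi=\chi_0\psi$, where $\chi_0\in\Bbbk[\mu]$ has all its roots in $\{1,\mu_*\}$, and $\psi$ is irreducible or constant over $\Bbbk(A)$.

*Proof:* Treat the entries of $A$ as indeterminates. Put $\delta_i=(\mu-1)(\mu-1-\mu K_{ii})$ and $\delta=\operatorname{diag}(\delta_i)_{i\in T}$. Taking Schur complements in both orders gives
$$\Delta\chi=\det\begin{bmatrix}\delta&-(2\mu-1)E_T^T\\E_T&2I+AA^T\end{bmatrix}=\det\delta\cdot\det H(\mu), \tag{12}$$
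where
$$H(\mu)=2I+AA^T+(2\mu-1)E_T\delta^{-1}E_T^T=H_1+AH_2A^T.$$
Here $H_1$ and $H_2$ are diagonal. The entries of $H_1$ are $2$ or $(2\mu^2-2\mu+1)/(\mu-1)^2$. Those of $H_2$ are $1$ or $\mu((1-K_{jj})\mu+K_{jj})/\delta_j$.

We claim that $\det(I+XX^T)$ is irreducible over $\mathbb C$, as a polynomial in the entries of an $M\times N$ matrix $X$. It is invariant under the connected group $SO(M)\times SO(N)$. Hence so is each irreducible factor, normalized to equal $1$ at $X=0$. On $X=[\operatorname{diag}(t)\ \ 0]$, the polynomial restricts to $\prod_j(1+it_j)(1-it_j)$. This has the full degree $2M$, so every factor keeps its degree under restriction. Since $N>M$, the group induces all signed permutations of $t$, and these act transitively on the $2M$ linear factors. An invariant nonconstant factor therefore has degree $2M$, which proves the claim.

Substitute for $\mu$ a large real number transcendental over $\Bbbk$. Then $H_1,H_2\succ0$, and the change of variables $X=H_1^{-1/2}AH_2^{1/2}$ shows that $\Delta\chi$ is irreducible in $\Bbbk(\mu)[A]$. Let $\chi_0(\mu)$ be its content. By Gauss's lemma, $\Delta\chi/\chi_0$ is irreducible in $\Bbbk[\mu,A]$, and hence irreducible or constant in $\Bbbk(A)[\mu]$.

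At a root of $\chi_0$ outside $\{1,\mu_*\}$, we would have $\det(H_1+AH_2A^T)=0$ for all $A$. But $H_1$ is singular only for nonreal $\mu$, and $H_2$ only for real $\mu$. Thus either the constant term $\det H_1$ or the top-degree term $\det(AH_2A^T)$ is nonzero. ∎

**Theorem 1:** Let $A$ be generic and $\rho>2\beta\lambda$. Suppose that ADMM converges to a point $\bar x\ne x^\circ$ with at least one small entry. If $\rho$ is admissible, or if $\bar x$ is a local minimizer, then $\bar x$ is a vertex and $\chi$ is stable.

*Proof:* By Lemma 1, (8) holds for all large $t$. The differences $d^t=(s^{t+1}-s^t)_T$ satisfy the same recurrence, have entries in $\Bbbk(A)$, and tend to zero. By Lemma 2, they are not eventually zero.

Let $\psi_0\in\Bbbk(A)[\mu]$ be the monic polynomial of least degree that annihilates a tail of $(d^t)$, with $\mu$ acting as the shift. It is nonconstant. Multiplying (8) by the adjugate of the matrix in (9) shows that $\chi$ annihilates a tail, so $\psi_0$ divides $\chi$.

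The degree of $\psi_0$ is also minimal over $\mathbb C$, as one sees by expanding the coefficients of a complex annihilator in a basis of $\mathbb C$ over $\Bbbk(A)$. For a root $\mu_1$ of $\psi_0$, applying $\psi_0(\mu)/(\mu-\mu_1)$ to $(d^t)$ therefore gives a tail that is a nonzero geometric sequence with ratio $\mu_1$. It tends to zero, so $|\mu_1|<1$. By Lemma 3, $\psi_0$ is a scalar multiple of $\psi$. We conclude that
$$\text{every root of }\chi\text{ other than }1\text{ and }\mu_*\text{ lies in the open unit disc.} \tag{13}$$

If $|T|=M$, then $Q\succ0$, and the matrix in (9) is positive definite at both $1$ and $\mu_*$. Hence $\chi$ is stable. By Lemma 1, it remains to exclude $|T|>M$ for admissible $\rho$.

Suppose first that $|T|>M$ and $\ell:=|T\setminus U|\ge1$. On $(1,\mu_*)$, the symmetric matrix
$$H(\mu)=2I+AA^T+(2\mu-1)\left(\frac{E_{T\setminus U}E_{T\setminus U}^T}{(\mu-1)^2}-\frac{A_UA_U^T}{(\mu-1)(1-\mu/\mu_*)}\right)$$
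is continuous. It has at least $\min\{\ell,M\}$ positive eigenvalues near $1$, and at least $\min\{|U|,M\}$ negative eigenvalues near $\mu_*$. These numbers add up to more than $M$, so $H$ is singular somewhere in between. By (12), this contradicts (13).

Suppose finally that $T=U$ and $|U|>M$. Let $\vartheta=\operatorname{sign}(\bar x_U)/(2\beta)$. For large $t$, (5) and (7) give
$$(1-\kappa)(x_U^{t+1}-\vartheta)=x_U^t-\vartheta-A_U^T(2a^t-a^{t-1}).$$
The projection of $x_U^t-\vartheta$ onto $\ker A_U$ is thus multiplied by $\mu_*>1$ at every step. Since it is bounded, it is zero. So all minors of order $M+1$ of $[A_U^T\ \ x_U^t-\vartheta]$ vanish.

Substitute $A=\epsilon X$, divide by $\epsilon^M$, and let $\epsilon\to0$. The value of $x_U^t-\vartheta$ at $A=0$ then lies in the row space of every full-rank matrix $X_U$, and is therefore zero. By (6), the entries of $x^t$ at $A=0$ have the form (10). This contradicts admissibility. ∎

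The following converse shows that stability is the exact obstruction.

**Lemma 4:** A stationary point with a nondegenerate multiplier and stable $\chi$ is attracting. The polynomial $\chi$ is stable whenever $K\prec Q$ and $K\preceq I/2$.

*Proof:* Replace the proximal map by its affine branch at $\bar\xi$. By (8), $e^t$ decays geometrically, with a bound proportional to the initial deviation. By (7), the increments of $a^t$ obey a bound of the same kind. For a small initial deviation, $\xi^t$ therefore stays in the affine region, where the modified and original iterations agree.

For a root $\mu$, let $e$ be a unit null vector of the matrix in (9), and put $k=e^*Ke$ and $q=e^*Qe$. Then
$$(1-k)\mu^2-(2-k-2q)\mu+1-q=0.$$
This real quadratic takes the positive values $q$ and $4-2k-3q$ at $\pm1$. The product of its roots is $(1-q)/(1-k)\in(0,1)$. Both roots thus lie in the open unit disc. ∎

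We next turn stability into inequalities that random matrices violate. The first averages over the whole spectrum of $Q$. The second sees mainly the eigenvalues of order $r^{-2}$ and below, and it is what allows $\rho$ to grow linearly in $M$.

**Lemma 5:** Let $|T|=M$, $Q\succ0$, and let $\chi$ be stable. Then
$$\kappa\operatorname{tr}(Q^{-1})_{U,U}<M. \tag{14}$$
Moreover, for $2\le r\le1/(2\kappa)$ and $Y=(I+(r^2-1)Q)^{-1}$,
$$\kappa\operatorname{tr}(Q^{-1}Y)_{U,U}\le5\operatorname{tr}Y. \tag{15}$$

*Proof:* The substitution $\nu=\mu/(\mu-1)$ turns (9) into the monic polynomial
$$P(\nu)=\frac{\det(\nu^2Q-\nu K+I-Q)}{\det Q}.$$
Denote its roots by $\nu_1,\dots,\nu_{2M}$, and put $\alpha_j=\operatorname{Re}\nu_j$. Stability gives $\alpha_j<1/2$. Each $\nu_j$ solves an equation $q\nu^2-k\nu+1-q=0$ with $0<q<1$ and $k\ge0$, so $\alpha_j\ge0$. Finally,
$$\sum_j\alpha_j=\operatorname{tr}(Q^{-1}K), \tag{16}$$
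which proves (14).

Put $\Theta=\operatorname{tr}(Q^{-1}Y)_{U,U}$, $G=\kappa rY_{U,U}$ and $\omega_j=|\nu_j|^2/(r^2+|\nu_j|^2)$. Then $0\preceq G\preceq\kappa rI\preceq I/2$ and
$$P(\pm r)=\det\big(Q^{-1}+(r^2-1)I\big)\det(I\mp G). \tag{17}$$
Since $Y^2\preceq Q^{-1}Y/(r^2-1)$, we also have $\operatorname{tr}G^2\le\frac43\kappa^2\Theta$.

Consider first the quotient of the two values in (17). Using $u\le\operatorname{artanh}u$ on $[0,1)$ and $\operatorname{artanh}u\le u+u^3/2$ on $[0,1/2]$, we obtain
$$\begin{aligned}
\sum_j\alpha_j(1-\omega_j)&\le\frac r2\sum_j\operatorname{artanh}\frac{2r\alpha_j}{r^2+|\nu_j|^2}=\frac r2\log\frac{P(-r)}{P(r)}\\
&=r\operatorname{tr}\operatorname{artanh}G\le\kappa r^2\operatorname{tr}Y_{U,U}+\tfrac14\kappa\Theta.
\end{aligned}$$
Subtract this from (16), and use $Q^{-1}-r^2Y=Q^{-1}Y-Y$ and $\kappa\le1/4$. This gives
$$\sum_j\alpha_j\omega_j\ge\tfrac34\kappa\Theta-\tfrac14\operatorname{tr}Y. \tag{18}$$

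Next consider their product. Differentiating $\log(P(r)P(-r))$ with respect to $r^2$, denoted by a prime, yields
$$\sum_j\Big(1-\operatorname{Re}\frac{r^2}{r^2-\nu_j^2}\Big)=2\operatorname{tr}\big((I-Q)Y\big)+2\operatorname{tr}\big((I-G^2)^{-1}G\,r^2G'\big).$$
Since $Y'=-QY^2$, we have $r^2G'\preceq G/2$. The right side is therefore at most
$$2\operatorname{tr}Y+\tfrac43\operatorname{tr}G^2\le2\operatorname{tr}Y+2\kappa^2\Theta.$$
Also $|r^2-\nu_j^2|\ge r^2+|\nu_j|^2-1/2$, so the $j$-th term on the left is at least $\omega_j-r^{-2}$. As $\operatorname{tr}Y\ge M/r^2$, it follows that
$$\sum_j\omega_j\le4\operatorname{tr}Y+2\kappa^2\Theta. \tag{19}$$
Combining (18), (19), $\alpha_j<1/2$ and $\kappa\le1/4$ gives $\frac12\kappa\Theta\le\frac94\operatorname{tr}Y$. ∎

From now on, $A$ has independent $\mathcal N(0,1/M)$ entries and $2M\le N\le\Gamma M$ for a fixed $\Gamma$. Put $L=\log(eN/M)$. We use three published facts.

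**(G1)** For an $m\times m$ standard Gaussian matrix $X$ and $2\le j\le m/2$, we have $cj/\sqrt m\le\sigma_j(X)\le Cj/\sqrt m$ with probability at least $1-Ce^{-cj^2}$. The constants are absolute [12].

**(G2)** With probability at least $1-e^{-cM}$, every $v\in\mathbb R^M$ equals $Au$ for some $u$ with $\|u\|_1\le C_0\sqrt{M/L}\,\|v\|$. The constant $C_0$ is absolute. This is the quotient property [13, Chapter 11].

**(G3)** The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie in $[\sqrt m-\sqrt k-u,\ \sqrt m+\sqrt k+u]$ with probability at least $1-2e^{-u^2/2}$ [13, Chapter 9]. In particular, $\|A\|\le3\sqrt{N/M}$ with probability at least $1-2e^{-N/2}$.

**Theorem 2:** Let $A$ be Gaussian as above, and let $\rho$ be admissible. With probability at least $1-Ce^{-cM}$, the following statements hold.

(a) If ADMM converges to $\bar x\ne x^\circ$, then its number of small entries satisfies
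$$|U|\le C\left(M^{1/2}+M^{1/3}\Big(\frac{\rho}{\beta\lambda}\Big)^{2/3}\right). \tag{20}$$

(b) If $\|x^\circ\|_0\le M$, then every stationary point $\bar x\ne x^\circ$ satisfies
$$\|\bar x\|_0\ge\Omega M,\qquad \Omega:=\max\{\Omega_\lambda,\ 1-C_0^2\lambda^2/L\},$$
where $\Omega_\lambda>0$ depends only on $\lambda$.

The constants depend only on $\Gamma$ in (a), and on $\Gamma$ and $\lambda$ in (b). Consequently, suppose that $\|x^\circ\|_0\le M$ and $\varepsilon>0$. If $\rho\le c(\varepsilon,\Gamma)\beta\lambda M$ and $M$ is large enough, then every limit other than $x^\circ$ has at least $(\Omega-\varepsilon)M$ large entries.

*Proof:* The matrix $A$ is almost surely generic. We work on the event $\|A\|\le3\sqrt{N/M}$, where
$$cE_T^TE_T\preceq Q\preceq\tfrac12E_T^TE_T.$$

(a) There are at most $3^{N+M}$ pairs $U\subseteq T$ with $|T|=M$. Take $d=\lceil C_1\sqrt M\rceil$, with $C_1$ so large that the bounds (G1) for $j\ge d$ survive a union bound over all these pairs and all $j$. We apply them to two matrices.

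The first is the square matrix $B=A_{Z^c,S}$. By (G1), $\sigma_j(B)\ge cj/M$ for $d\le j\le|S|/2$. By monotonicity, the same holds for $2d\le j\le|S|$ with a smaller $c$. If $\|Bu\|\ge\sigma\|u\|$ and $\|A_Su-v\|=1$ with $v$ supported on $Z$, then $\|u\|\le1/\sigma$ and $\|v\|\le1+\|A\|/\sigma$. The min-max principle therefore gives $\sigma_j(E_T)\ge cj/M$ for $2d\le j\le|S|$. For $j>|S|$, taking $u=0$ gives $\sigma_j(E_T)\ge1$. Hence, for $2\le r\le\sqrt M$,
$$\operatorname{tr}Y\le2d+\sum_{j\ge1}\frac1{1+cr^2j^2/M^2}\le\frac{CM}r. \tag{21}$$

For the second, let $m=|U|$, and let $\Pi$ project onto the orthogonal complement of the columns of $E_{T\setminus U}$. This projection has rank $m$ and is independent of $A_U$. By the block inverse formula,
$$(Q^{-1})_{U,U}\succeq2(A_U^T\Pi A_U)^{-1}=2M(X^TX)^{-1},$$
where $X$ is an $m\times m$ standard Gaussian matrix. If $m\ge2d$, then (G1) shows that $(Q^{-1})_{U,U}$ has at least $d$ eigenvalues no smaller than $h:=cm$, where we may take $c\le1$.

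Now let $\bar x\ne x^\circ$ be a limit. We may assume $m\ge2d$ and $h\ge4$, since otherwise (20) holds. Theorem 1 and Lemma 5 apply. If $\kappa>1/4$, then (14) gives $dh<4M$, and (20) follows.

Otherwise, take $r=\min\{\sqrt h,\ 1/(2\kappa)\}$. We have $Q^{-1}Y=\phi(Q^{-1})$, where $\phi(u)=u^2/(u+r^2-1)$ is convex and increasing for $u>0$. Jensen's inequality in an eigenbasis of $(Q^{-1})_{U,U}$ gives
$$\operatorname{tr}(Q^{-1}Y)_{U,U}\ge\operatorname{tr}\phi\big((Q^{-1})_{U,U}\big)\ge d\phi(h)\ge dh/2.$$
With (15) and (21), we obtain $\kappa hr\le C\sqrt M$. The two possible values of $r$ give $h\le CM^{1/3}\kappa^{-2/3}$ and $h\le C\sqrt M$, respectively. This proves (20).

(b) Let $\gamma$ be a multiplier. Applying (G2) to $v=\gamma$ gives
$$\|\gamma\|^2=(A^T\gamma)^Tu\le\lambda C_0\sqrt{M/L}\,\|\gamma\|.$$
Since $|\gamma_i|=1$ on $Z$, we have $|Z|\le C_0^2\lambda^2M/L$. Lemma 1(a) now yields $\|\bar x\|_0\ge(1-C_0^2\lambda^2/L)M$.

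For the other bound, let $\pi_\lambda=\mathbb P(|\mathcal N(0,1/2)|>\lambda+1)$ and $m=\lfloor\Omega_\lambda M\rfloor$, with $\Omega_\lambda\le1/2$ to be chosen. We may assume $m\ge1$. Fix a set $S'$ of size $m$, and condition on the columns in $S'\cup\operatorname{supp}x^\circ$. At least $N/4$ columns remain.

The vectors $\operatorname{sign}(A_{S'}u-y)$, $u\in\mathbb R^m$, label the faces of an arrangement of at most $M$ hyperplanes. Their number is at most $\sum_{i\le m}2^i\binom Mi\le(2eM/m)^m$. For each such sign vector $g$ with at least $M/2$ nonzeros, Chernoff's inequality shows that
$$\#\{j:|A_j^Tg|>\lambda+1\}\ge\pi_\lambda N/8 \tag{22}$$
with probability at least $1-e^{-\pi_\lambda N/32}$. The number of pairs $(S',g)$ is at most $\exp(\Omega_\lambda N\log(2e^2/\Omega_\lambda^2))$. For $\Omega_\lambda$ small enough, (22) thus holds for all of them with probability at least $1-e^{-\pi_\lambda N/64}$.

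Suppose that $\bar x\ne x^\circ$ is stationary and $\|\bar x\|_0\le m$. By Lemma 1(a), $g=\operatorname{sign}\bar z$ has at most $m$ zeros, so $\|\gamma-g\|^2\le m$. Hence $|A_j^T(\gamma-g)|\ge1$ for at most $9\Omega_\lambda N$ indices $j$. If also $9\Omega_\lambda<\pi_\lambda/8$, then (22) gives an index with $|A_j^T\gamma|>\lambda$, a contradiction.

The last assertion follows by subtracting (20) from the bound in (b). ∎

**Remark 1:** Admissibility is used only to exclude one family of saddle points. For limits that are local minimizers, Theorem 2 holds for every $\rho>2\beta\lambda$ and every initial point chosen independently of $A$.

**Remark 2:** The bound (20) assumes nothing about the sparsity of the signal or the number and size of the outliers. The inequality (14) alone would give $|U|\le C(1+\rho/(\beta\lambda))\sqrt M$, which is useful only for $\rho/(\beta\lambda)$ up to order $\sqrt M$.

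**Remark 3:** The theorems restrict where ADMM can converge. They do not assert that it converges from zero. We also do not know whether the linear range of $\rho$ is optimal, although the next section shows that some upper bound on $\rho$ is necessary.

## 4. Examples

We apply Theorem 2 to sparse outliers and then to dense impulsive noise. In both cases, $A$ is Gaussian as above, $M$ is large, and $\rho$ is admissible with $\rho\le c\beta\lambda M$. The constants may depend on $\Gamma$, $\lambda$ and, where it appears, $\varepsilon$.

**Corollary 1:** Let $F$ be the MCP, $k_1=\|x^\circ\|_0\ge1$, $k_2=\|n\|_0$ and $0<\varepsilon<1$. Suppose that all nonzero entries of $x^\circ$ exceed $\theta$ in magnitude, and that
$$k_1+k_2\le(1-\varepsilon)M,\qquad k_2\le cM/\log N,\qquad C_0^2\lambda^2\le\varepsilon L/4.$$
With probability at least $1-C/N$, the following statements hold.

(a) The signal $x^\circ$ is attracting.

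(b) It is the only possible limit with fewer than $(1-\varepsilon/2)M$ large entries.

(c) Suppose in addition that
$$2\|x^\circ\|+\|n\|<\frac{\theta k_1}{2C_0}\sqrt{L/M}. \tag{23}$$
Then (2) has a global minimizer, every global minimizer differs from $x^\circ$, and ADMM converges to none of them. However, each of them becomes attracting when $\rho$ is taken sufficiently large.

*Proof:* (a) Let $S$ and $Z$ be the supports of $x^\circ$ and $n$, and let $B=A_{Z^c,S}$. Define
$$\gamma_Z=-\operatorname{sign}n_Z,\qquad \gamma_{Z^c}=-B(B^TB)^{-1}A_{Z,S}^T\gamma_Z,$$
so that $A_S^T\gamma=0$. By (G3), $\sigma_1(B)\ge\varepsilon/4$ and $\|A_S\|\le3$ with the required probability. Hence $\|\gamma\|\le13\sqrt{k_2}/\varepsilon$.

The law of $\gamma_{Z^c}$ is rotation invariant, and $A_{S^c}$ is independent of $\gamma$. With probability at least $1-C/N$, both $\|\gamma_{Z^c}\|_\infty$ and $\|A_{S^c}^T\gamma\|_\infty$ are therefore at most
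$$C\|\gamma\|\sqrt{\log N/M}<\min\{1,\lambda\}.$$
Thus $\gamma$ is a nondegenerate multiplier. Since $K=0\prec Q$, Lemma 4 applies.

(b) Apply Theorem 2 with $\Omega\ge1-\varepsilon/4$ and with $\varepsilon/4$ in place of $\varepsilon$.

(c) The objective is nonnegative and quadratic on each of finitely many polyhedra, so it attains its minimum by the Frank–Wolfe theorem [14]. With the required probability, $\|y\|\le2\|x^\circ\|+\|n\|$. By (G2) and (23), the minimum is then less than $\lambda k_1\theta/2$.

Each large entry contributes $\lambda\theta/2$ to the objective. A global minimizer therefore has fewer than $k_1$ large entries. It differs from $x^\circ$ and is excluded by (b).

By Theorem 2(b), it has at least $(1-\varepsilon/4)M$ nonzeros, and hence a small entry. By Lemma 1(b), it is a vertex with a nondegenerate multiplier. Since $Q\succ0$ does not depend on $\rho$ and $K\to0$ as $\rho\to\infty$, Lemma 4 completes the proof. ∎

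For instance, take $k_1=\lfloor M/2\rfloor$, nonzero magnitudes in $(\theta,2\theta]$, and $\|n\|\le\theta\sqrt M$. Then (23) holds once $N/M$ exceeds an absolute constant. In this regime, global minimization of (2) returns a wrong answer that ADMM cannot converge to, while the correct answer is attracting.

The symmetric $\alpha$-stable and Gaussian mixture noises used in [1] almost surely have no zero entries. The next result applies to them after conditioning on $n$.

**Corollary 2:** Suppose that $n$ has no zero entry and $\|x^\circ\|_0\le\Omega M/4$. With probability at least $1-Ce^{-cM}$, the following statements hold.

(a) Every limit of ADMM satisfies $\|\bar x-x^\circ\|\ge\frac12\theta\sqrt{\Omega M}$, however small the noise is.

(b) If $\eta>0$ and $\lambda\|x^\circ\|_1+\|n\|_1<\frac12\lambda\eta\theta\Omega M$, then ADMM does not converge.

*Proof:* The only candidate multiplier at $x^\circ$ is $\gamma=-\operatorname{sign}n$. The entries of $A^T\gamma$ are independent standard Gaussians, so $x^\circ$ is stationary with exponentially small probability. By Theorem 2, any limit then has at least $\Omega M/2$ large entries. At least $\Omega M/4$ of them lie outside the support of $x^\circ$, which proves (a).

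By (11), a stationary point satisfies
$$\lambda\eta\|\bar x\|_1\le\bar p^T\bar s=\bar p^Ts^\circ\le\lambda\|x^\circ\|_1+\|n\|_1.$$
Under the hypothesis of (b), it has fewer than $\Omega M/2$ large entries and cannot be a limit. ∎

Part (b) shows that the convergence left open in [1, Remark 4] fails within their class of penalties, for admissible $\rho$ up to order $M$. Neither part prevents the iterates from oscillating close to $x^\circ$, so there is no conflict with the accurate reconstructions reported there.

## 5. Conclusion

For the penalties (3), a fixed initial point and an admissible penalty parameter, ADMM is more selective than local optimality. For almost every sensing matrix, a wrong limit with a small entry must be a stable vertex. For Gaussian matrices with $2M\le N=O(M)$ and a signal with at most $M$ nonzeros, this excludes every wrong limit with few large entries, as long as $\rho$ is below a small multiple of $\beta\lambda M$. The excluded points can include all global minimizers, even when the true signal is attracting.

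## References

[1] Q. Liu, C. Yang, Y. Gu, H. C. So, Robust sparse recovery via weakly convex optimization in impulsive noise, Signal Processing 152 (2018) 84–89.

[2] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, The Annals of Statistics 38 (2) (2010) 894–942.

[3] S. Mei, C. Ke, Y. Lou, M. Ahn, ADMM and linearized ADMM for weakly convex minimization, arXiv:2609.12167 (2026).

[4] X. Xie, L. Yang, Q. Li, Local convergence analysis of ADMM for nonconvex composite optimization, arXiv:2603.20751 (2026).

[5] R. F. Barber, E. Y. Sidky, Convergence for nonconvex ADMM, with applications to CT imaging, arXiv:2006.07278 (2020).

[6] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid saddle points, arXiv:1710.07406 (2017).

[7] D. Davis, D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, arXiv:1912.07146 (2019).

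[8] F. Atenas, Splitting methods for nonconvex optimisation: Convergence and saddle point avoidance through shadow sequences, arXiv:2512.20433 (2025).

[9] J. Bolte, Q.-T. Le, E. Pauwels, Convergence of optimizers implies eigenvalues filtering at equilibrium, arXiv:2510.09034 (2025).

[10] A. Calcan, J. Collard, A. De Marchi, S. B. Lindstrom, Resolvent Moreau identities without monotonicity: Theory and applications to Gabay duality, Douglas–Rachford and ADMM, arXiv:2605.18158 (2026).

[11] J. Liang, J. Fadili, G. Peyré, Local convergence properties of Douglas–Rachford and alternating direction method of multipliers, Journal of Optimization Theory and Applications 172 (2017) 874–913.

[12] S. J. Szarek, Condition numbers of random matrices, Journal of Complexity 7 (2) (1991) 131–149.

[13] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[14] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Research Logistics Quarterly 3 (1956) 95–110.
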